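# Bounded Variation of Best Semi-Isotone Approximations on Products of Chains

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND PRELIMINARIES

Let $X=X_1\times\cdots\times X_d$ be a product of nonempty chains, ordered coordinatewise. Write $B(X)$ for the bounded real functions on $X$ and $\|\cdot\|$ for the supremum norm. Given $w,s\in B(X)$ with $\inf w>0$ and $s\ge0$, put $\|f\|_w=\|wf\|$ and

$$P_s=\{g\in B(X): g(x)\le g(y)+s(x)\text{ whenever }x\le y\}.$$

These are the semi-isotone functions of Smarzewski [6], and $P_0$ is the cone of isotone functions. For $f\in B(X)$ let

$$\theta=\theta_f=\inf_{g\in P_s}\|f-g\|_w,\qquad G_f=\{g\in P_s:\|f-g\|_w=\theta\}.$$

The term *best isotone approximation* will always refer to the case $w=1$, $s=0$.

Set $f_1=f-\theta/w$ and $f_2=f+\theta/w$. Applying the inequality that defines $P_s$ to a minimizing sequence, we get

$$f_1(x)-s(x)\le f_2(y)\qquad(x\le y).\tag{1}$$

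We shall use the isotone envelopes

$$Mr(x)=\sup_{y\le x}r(y),\qquad M^-r(x)=\inf_{y\ge x}r(y).$$

By (1), $Mf-\theta$ is a best isotone approximation to $f$. This construction goes back to Ubhaya [7].

A *box* in $X$ is a product of order-convex subsets of the $X_i$. A *grid* is a product of nonempty finite subsets, and we identify it with $\prod_i\{0,\dots,n_i\}$. On a grid let $\Delta_ig(x)=g(x)-g(x-e_i)$, where $e_i$ is the $i$th unit vector, and let $Dg(x)=\big(\prod_{i:\,x_i\ge1}\Delta_i\big)g(x)$. The numbers $Dg(y)$ are the unique coefficients in the expansion

$$g(x)=\sum_{y\le x}Dg(y).\tag{2}$$

**DEFINITION 1.** The variation $V(g)$ is the supremum of $\sum_{y\ne0}|Dg(y)|$ over all grids in $X$. We denote by $BV(X)$ the space of functions with $V(g)<\infty$.

For $d=1$ this is the usual variation on a chain. On a cube it is the Hardy–Krause variation anchored at the origin, which is used in multivariate regression in [4].

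**DEFINITION 2.** The product $X$ is called *hereditary* if $G_f\cap BV(X)\neq\varnothing$ for all $f,w,s\in BV(X)$ with $\inf w>0$ and $s\ge0$.

Theorem 4 of [6] shows that every chain is hereditary. We determine how far this theorem extends to products. In Sections 2 and 3 we prove that $X$ is hereditary precisely when at most one factor is infinite, or when exactly two are infinite and the product of the others contains no chain of four elements. Thus $[0,1]^2\times\{0,1,2\}$ is hereditary, and $[0,1]^2\times\{0,1,2,3\}$ is not. On $[0,1]^3$ there is a Lipschitz function of bounded variation all of whose best isotone approximations have infinite variation.

Sections 4 and 5 measure the loss, for $w=1$ and $s=0$, on the grid $\{0,\dots,n\}^d$ with $d\ge3$. Monotonicity alone shows that best approximation increases the variation by a factor $O(n^{d-1})$. We prove that the correct exponent is $d-2$. In the worst case the unavoidable factor has exact order $n$ when $d=3$. For $d\ge4$ it lies between constant multiples of $n^{d-2}$ and $n^{d-2}\log n$.

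Among related results, differentiability of best isotone approximations on an interval is studied in [8], and continuity of the least squares isotone approximation on a box in [5]. It is known that Lipschitz functions of several variables can have infinite variation [1]. Such examples do not decide our question, because $G_f$ is usually large and a counterexample has to control every one of its elements. We know of no earlier result on the Hardy–Krause variation of best uniform isotone approximations in several variables.

Throughout, $\operatorname{osc}_Qg=\sup_Qg-\inf_Qg$ and $t_+=\max(t,0)$. The symbols $c_d,C_d$ denote positive constants depending only on $d$.

## 2. HEREDITARY PRODUCTS OF CHAINS

We first collect some elementary properties of the variation. For real intervals they are known; see [3] for the algebra property.

**LEMMA 1.** (i) *$BV(X)$ is an algebra, it is unchanged when the order is reversed, and $\operatorname{osc}g\le V(g)$. If $g$ is defined on a box, its extension by zero has variation at most $2^d(\|g\|+V(g))$. An isotone substitution in each variable does not increase $V$.*

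(ii) *For $g\in BV(X)$ there are isotone functions $\mu_i:X_i\to[0,V(g)]$ such that*

$$|g(x)-g(y)|\le\sum_i|\mu_i(x_i)-\mu_i(y_i)|.$$

*Consequently, for $\eta>0$ each $X_i$ can be split into at most $1+dV(g)/\eta$ intervals so that $\operatorname{osc}g\le\eta$ on each resulting box.*

(iii) *If $d\le2$, $g\in BV(X)$ and $\inf g>0$, then $1/g\in BV(X)$.*

*Proof.* Formula (2) expands $g$ in indicators of upper orthants. The product of two such indicators is again one. An isotone substitution turns such an indicator into another one or into zero. The indicator of any box in a grid satisfies $\sum|D\mathbf 1_{\rm box}|\le2^d$. These facts give (i).

For (ii), let $\omega_i(t,t')$ be the supremum of $|g(x)-g(x')|$ over pairs which have $i$th coordinates $t,t'$ and agree otherwise. Let $\mu_i(t)$ be the supremum of $\sum_k\omega_i(t_{k-1},t_k)$ over $t_0<\dots<t_p\le t$. Choose one pair for each $k$, and a grid containing all of them. By (2), the $k$th difference is a sum of coefficients $Dg(y)$ with $t_{k-1}<y_i\le t_k$. Hence $\mu_i\le V(g)$. Also $\omega_i(t',t)\le\mu_i(t)-\mu_i(t')$ for $t'<t$. The required intervals are the level sets of $\lfloor d\mu_i/\eta\rfloor$.

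For (iii), differentiate the reciprocal of the bilinear interpolant of $g$ on a cell of a grid. With a constant $C$ depending on $\inf g$, this gives

$$|\Delta_i(1/g)|\le C|\Delta_ig|,\qquad|\Delta_1\Delta_2(1/g)|\le C\big(|\Delta_1\Delta_2g|+\Delta_1\mu_1\,\Delta_2\mu_2\big).$$

It remains to sum. ∎

The next lemma underlies all our upper estimates. When $Q$ has two points, part (a) is a discrete form of the familiar Lipschitz estimate for the play operator of hysteresis theory (cf. [2]).

**LEMMA 2.** *Let $r_0,\dots,r_n$ be functions on a finite set $Z$. Put*

$$F_z=\max(r_0,\dots,r_z),\qquad\varphi_z=F_z-F_{z-1},\qquad\delta_z=r_z-r_{z-1}.$$

(a) *For every nonempty $Q\subset Z$,*

$$\sum_{z=1}^n\operatorname{osc}_Q\varphi_z\le\sum_{z=1}^n\operatorname{osc}_Q\delta_z.$$

(b) *If $F_t(y)=r_t(y)$ and $Q_{t+1}\supset\dots\supset Q_n\ni y$, then*

$$\sum_{z>t}\Big[\max_{Q_z}\varphi_z-\varphi_z(y)\Big]\le\sum_{z>t}\Big[\max_{Q_z}\delta_z-\delta_z(y)\Big].$$

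*Proof.* Let $\gamma_z=F_z-r_z\ge0$ and $h_z=\gamma_{z-1}-\delta_z$. Then $\gamma_z=(h_z)_+$ and $\varphi_z=(-h_z)_+$. Therefore

$$\operatorname{osc}_Q\gamma_z+\operatorname{osc}_Q\varphi_z=\operatorname{osc}_Qh_z\le\operatorname{osc}_Q\gamma_{z-1}+\operatorname{osc}_Q\delta_z.$$

Since $\gamma_0=0$, summation gives (a).

For (b), put $Q_t=Q_{t+1}$ and $\Psi_z=\gamma_z(y)-\min_{Q_z}\gamma_z\ge0$. Then $\Psi_t=0$. A point minimizing $h_z$ on $Q_z$ minimizes $\gamma_z$ and maximizes $\varphi_z$ there. Hence

$$\Psi_z+\max_{Q_z}\varphi_z-\varphi_z(y)=h_z(y)-\min_{Q_z}h_z\le\Psi_{z-1}+\max_{Q_z}\delta_z-\delta_z(y),$$

and we sum again. ∎

**LEMMA 3.** *Let $Z=X_1\times X_2$. Then $V(Mr)\le V(r)$ for all $r\in BV(Z)$. If $A\in BV(Z)$ is isotone and $\beta$ is a bounded isotone function of one coordinate, then $\max(A,\beta)\in BV(Z)$.*

*Proof.* Suppose first that $Z$ is finite, so that

$$V(r)=\sum_{i\ge1}|\Delta_1r(i,0)|+\sum_{j\ge1}|\Delta_2r(0,j)|+\sum_{i,j\ge1}|\Delta_1\Delta_2r(i,j)|.$$

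Replace $r$ by its running maximum in the second variable. The first sum is unchanged, and the second does not increase. The third does not increase by Lemma 2(a) with $Q=\{i-1,i\}$. Repeating the operation in the first variable gives $V(Mr)\le V(r)$.

For general $Z$, any grid $Y$ lies in a grid $Y'$ such that $M(r|_{Y'})$ is as close to $Mr$ on $Y$ as we wish. The first assertion follows.

For the second, let $\beta$ depend on $x_2$, say. Adjoin a least element to $X_1$, and extend $A$ by $\beta$ on the new line. The extension has bounded variation by Lemma 1(i), and its least isotone majorant equals $\max(A,\beta)$ on $Z$. ∎

Reversing the order and the sign, we see that $M^-$ preserves $BV(Z)$ and that $\min(A,\beta)\in BV(Z)$.

**LEMMA 4.** *Let $Z=X_1\times X_2$ and $r,r',A,B\in BV(Z)$. Suppose that $A$ and $B$ are isotone, that $\inf(r'-r)>0$, and that*

$$l:=\max(A,Mr)\le u:=\min(B,M^-r').$$

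*Then there is an isotone $h\in BV(Z)$ with $l\le h\le u$.*

*Proof.* By Lemma 1(ii), $Z$ can be partitioned into finitely many boxes on each of which $r\le c\le r'$ for some constant $c$. Fix such a box $I\times J$ and put

$$\alpha(x_1)=\sup\big(\{c\}\cup\{r(y):y_1\le x_1,\ y_2\text{ lies below }J\}\big).$$

Define $\beta(x_2)$ symmetrically. If $y\le x\in I\times J$, then $y\in I\times J$, or $y_1$ lies below $I$, or $y_2$ lies below $J$. Thus $\max(l,c)=\max(A,\alpha,\beta)$ on the box. By two applications of Lemma 3, this function has bounded variation there. Dually, so does $\min(u,c)$.

On each box put

$$h_0=\max(l,c)+\min(u,c)-c.$$

This is the median of $l$, $c$ and $u$. Hence $l\le h_0\le u$, and $h_0\in BV(Z)$ by Lemma 1(i). Since $u$ is isotone, $h=Mh_0$ has the required properties. ∎

**THEOREM 1.** *The product $X$ is hereditary in each of the following cases:*

(i) *at most one factor is infinite;*

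(ii) *exactly two factors are infinite, and the product of the others contains no chain of four elements.*

*Proof.* Let $f,w,s\in BV(X)$. If $\theta=0$, then $f\in P_s$ by (1), so assume $\theta>0$. A function belongs to $BV(X)$ if and only if each section obtained by fixing the finite coordinates has bounded variation. Hence Lemma 1(iii) applies on $X$. It follows that $r=f_1-s$ and $f_2$ belong to $BV(X)$. Moreover, $\inf(f_2-r)>0$.

We first find an isotone $h\in BV(X)$ with $r\le h\le f_2$. In case (i) take $h=Mr$, whose sections are bounded monotone functions on a chain.

In case (ii) write $X=Z\times T$, where $Z$ is the product of the infinite factors. If $T$ is a point, take $h=Mr$ and use Lemma 3. Otherwise let $t_-$ and $t_+$ be the least and greatest elements of $T$, and set

$$h(\cdot,t_-)=A=M[r(\cdot,t_-)],\qquad h(\cdot,t_+)=B=M^-[f_2(\cdot,t_+)].$$

For every other $t$, inequality (1) lets us apply Lemma 4 to $r(\cdot,t)$, $f_2(\cdot,t)$, $A$ and $B$. This defines $h(\cdot,t)$ between $A$ and $B$. These other elements of $T$ are pairwise incomparable, so $h$ is isotone.

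Now put

$$\lambda=\frac{f_2-h}{f_2-r},\qquad g=h+\lambda s=\lambda f_1+(1-\lambda)f_2.$$

Then $0\le\lambda\le1$, $g\in BV(X)$ and $f_1\le g\le f_2$. For $x\le y$ we have

$$g(x)\le h(x)+s(x)\le h(y)+s(x)\le g(y)+s(x).$$

Thus $g\in G_f$. ∎

## 3. APPROXIMATIONS OF INFINITE VARIATION

Our lower bounds come from enclosing a chessboard function between sums of functions of one variable.

Let $m\ge2$ and $N=2^m$. For $y\in\mathbb Z^m$ let $\chi(y)=1$ if $\sum y_i$ is even, and $\chi(y)=0$ otherwise. List the vectors of $\{0,1\}^m$ as $\varepsilon_0,\dots,\varepsilon_{N-1}$, those with even sum first. Let $\nu_t(y)$ be the number of coordinates in which $y$ and $\varepsilon_t$ differ modulo 2. Define

$$p_t=1-\nu_t,\quad\sigma_t=1\quad(t<N/2);\qquad p_t=\nu_t,\quad\sigma_t=-1\quad(t\ge N/2).$$

**LEMMA 5.** *We have $0\le\sigma_t(\chi-p_t)\le m$. For each $y$ there are $t<N/2\le t'$ with $p_t(y)=\chi(y)=p_{t'}(y)$. On $\{0,\dots,n\}^m$ we have $V(p_t)=mn$, whereas $|\Delta_1\cdots\Delta_m\chi|=2^{m-1}$ on every cell.*

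*Proof.* The number $\sigma_t(\chi-p_t)$ equals $\nu_t$ when $\nu_t$ is even, and $\nu_t-1$ when $\nu_t$ is odd. Each half of the list contains a vector with $\nu_t(y)\le1$. This proves the first two assertions. Each $p_t$ is a sum of $m$ functions of one variable with increments $\pm1$, and $\chi(y)=(1+(-1)^{\sum y_i})/2$. This proves the third. ∎

**THEOREM 2.** *If $X$ satisfies neither condition of Theorem 1, then there is an $f\in BV(X)$ all of whose best isotone approximations have infinite variation. Hence the conditions of Theorem 1 characterize the hereditary products.*

*Proof.* We may write $X=Z\times T$, where $Z=X_1\times X_2$ has infinite factors and $T$ contains a chain $t_0<t_1<t_2<t_3$. Let $\kappa(t)$ be the number of $j\in\{1,2,3\}$ with $t_j\le t$. We use Lemma 5 with $m=2$.

Each of $X_1,X_2$ contains an infinite strictly monotone sequence. Cut it into consecutive groups, the $k$th of which has $3^k+1$ points ($k\ge1$). Choose an isotone map

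$$\rho_k^i:X_i\to\{-1,0,\dots,3^k+1\}$$

which numbers the points of the $k$th group from $0$ to $3^k$, equals $-1$ below the group, and equals $3^k+1$ above it. Put $\rho_k=(\rho_k^1,\rho_k^2)$. The boxes $R_k=\rho_k^{-1}(\{0,\dots,3^k\}^2)$ are pairwise disjoint.

For a bounded function $a$ on $\mathbb Z^2$ write

$$a^\sharp=\sum_k4^{-k}(a\circ\rho_k)\mathbf 1_{R_k}.$$

Define

$$L=\sum_k4^{-k}(\rho_k^1+\rho_k^2),\qquad g_0=L+\chi^\sharp,\qquad f(z,t)=L(z)+p^\sharp_{\kappa(t)}(z)+2\sigma_{\kappa(t)}.$$

Since $\sum(3/4)^k<\infty$, Lemmas 1(i) and 5 show that $L$ and the $p_j^\sharp$ belong to $BV(Z)$. The sets $\{\kappa\ge j\}$ are boxes, so $f\in BV(X)$.

The sum of $y_1+y_2$ and any function with values in $\{0,1\}$ is isotone on $\mathbb Z^2$. Hence $g_0$ is isotone. By Lemma 5, $|f(z,t)-g_0(z)|\le2$, so $\theta_f\le2$.

Let $g$ be a best isotone approximation to $f$, and let $z\in Z$. By Lemma 5 there are $j\le1$ and $j'\ge2$ such that

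$$g_0(z)=f(z,t_j)-2\le g(z,t_j)\le g(z,t_2)\le g(z,t_{j'})\le f(z,t_{j'})+2=g_0(z).$$

Thus $g(\cdot,t_2)=g_0$. The grid formed by the $k$th groups has $9^k$ cells, and $|\Delta_1\Delta_2g_0|=2\cdot4^{-k}$ on each of them. Therefore $V(g)\ge2(9/4)^k$ for every $k$. ∎

**COROLLARY 1.** *For $X=[0,1]^d$ with $d\ge3$, the function $f$ in Theorem 2 can be chosen Lipschitz.*

*Proof.* It suffices to treat $d=3$, since we may add variables on which $f$ does not depend. Carry out the construction on $\{0,1,2,\dots\}^2\times\{0,1,2,3\}$, with groups that exhaust the nonnegative integers. A unit step in one of the first two coordinates, starting from the $k$th group, changes $f$ and $g_0$ by $O(4^{-k})$.

Place the nonnegative integers at nodes $0=\xi_0<\xi_1<\cdots\to1$, with $\xi_{j+1}-\xi_j$ a fixed multiple of $4^{-k}$ for $j$ in the $k$th group. Place the last coordinate at $0,\frac13,\frac23,1$. The multilinear interpolants of $f$ and $g_0$ are Lipschitz, and so they extend to the closed cube.

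Multilinear interpolation is an average of isotone substitutions, obtained by rounding each coordinate to an adjacent node at a uniformly distributed threshold. It therefore preserves isotonicity and increases neither the variation nor the uniform norm. The interpolated $f$ thus lies in $BV([0,1]^3)$ and has $\theta_f\le2$. The last paragraph of the preceding proof applies at the nodes. ∎

## 4. GROWTH OF THE VARIATION ON FINITE GRIDS

From now on $w=1$ and $s=0$. Let $K_d(n)$ be the least number $K$ such that every function $f$ on $\{0,\dots,n\}^d$ has a best isotone approximation $g$ with $V(g)\le KV(f)$. Isotone data show that $K_d(n)\ge1$. By Lemma 3, equality holds for $d\le2$. Assume henceforth that $d\ge3$, and put $m=d-1$.

**LEMMA 6.** *For $n\ge2^m-1$ there is a function $f$ on $\{0,\dots,n\}^d$ with $V(f)\le C_dn$ and $\theta_f\le m$ such that every isotone $g$ with $\|f-g\|\le m+\frac14$ has $V(g)\ge n^{d-1}$.*

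*Proof.* For $0\le t<N=2^m$ put

$$f(y,t)=\sum_iy_i+p_t(y)+m\sigma_t,$$

and put $f(y,t)=f(y,N-1)$ for $t\ge N$. Then $V(f)\le C_dn$. The function $g_0(y)=\sum y_i+\chi(y)$ is isotone and lies within $m$ of $f$.

If $g$ is as in the statement, the chain of inequalities used in Theorem 2 gives $|g(y,N/2)-g_0(y)|\le\frac14$. Hence

$$|\Delta_1\cdots\Delta_mg(y,N/2)|\ge2^{m-1}-2^{m-2}\ge1$$

on each of the $n^m$ cells of this section. ∎

For the upper bounds we estimate the variation of $l=Mf$. The following notation will serve here and in Section 5.

Normalize $f$ so that $V(f)=1$. Then $\operatorname{osc}l\le1$. Consider the points whose nonzero coordinates are a given set of $k\ge1$ coordinates. Summing the nonnegative differences of $l$ along one of these directions shows that such points contribute at most $(2n)^{k-1}$ to $V(l)$. Thus

$$V(l)\le C_dn^{d-2}+\sum_{x\in\{1,\dots,n\}^d}|Dl(x)|.\tag{3}$$

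Write $Z=\{0,\dots,n\}^m$ and $r_z=f(\cdot,z)$, and define $F_z,\varphi_z,\delta_z$ as in Lemma 2. For $1\le i\le m$ and $1\le t,z\le n$ put

$$a_i(t,z)=\max\{|\Delta_i\delta_z(b)|:b\in Z,\ b_i=t\}.$$

By (2), each of these differences is a sum of coefficients $Df(y)$ with $y_i=t$ and $y_d=z$. Therefore

$$\sum_{t,z}a_i(t,z)\le1.\tag{4}$$

Fix $z\ge1$ and $\tau>0$, omitting the finitely many values of $\tau$ of the form $r_z(b)-F_{z-1}(b')$. Put

$$E=\{b\in Z:\varphi_z(b)>\tau\}=\{b\in Z:r_z(b)-\tau>F_{z-1}(b)\}.$$

Let $\pi(v)$ be the lexicographically first maximizer of $\max(F_{z-1},r_z-\tau)$ on $\{b:b\le v\}$. Clearly,

$$\pi(v)\le b\le v\quad\text{implies}\quad\pi(b)=\pi(v).\tag{5}$$

Since $l(\cdot,z-1)=MF_{z-1}$ and $l(\cdot,z)=\max(MF_{z-1},Mr_z)$, we have the following alternatives.

(A) If $\pi(v)\in E$, then $l(v,z)=r_z(\pi(v))>l(v,z-1)+\tau$.

(B) If $\pi(v)\notin E$, then $l(v,z)\le l(v,z-1)+\tau$, and $\pi(v)$ is the lexicographically first maximizer of $F_{z-1}$ on $\{b:b\le v\}$.

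In particular, $\{v:\Delta_dl(v,z)>\tau\}=\pi^{-1}(E)$.

For $v\in\{1,\dots,n\}^m$, call the set $v-\{0,1\}^m$ the *cell* of $v$. For $y\in Z$ put

$$c_y(v)=\Delta_1\cdots\Delta_m\mathbf 1_{\pi^{-1}(y)}(v).$$

The fibres $\pi^{-1}(y)$ partition $Z$, so $\sum_yc_y(v)=0$. Writing $\Delta_dl$ as the integral of the indicators of its level sets, we obtain

$$Dl(v,z)=\int_0^\infty S(v,z,\tau)\,d\tau,\qquad S=\sum_{y\in E}c_y(v)=-\sum_{y\notin E}c_y(v),\qquad|S|\le2^{m-1}.\tag{6}$$

**THEOREM 3.** *For $d\ge3$ and $n\ge2$,*

$$c_d\,n^{d-2}\le K_d(n)\le C_d\,n^{d-2}\log n.$$

*The upper bound holds for the best isotone approximation $Mf-\theta_f$.*

*Proof.* The lower bound follows from Lemma 6 and, for small $n$, from $K_d(n)\ge1$.

For each integer $j$ with $0\le j\le\log_2n$, cut $\{1,\dots,n\}$ into consecutive intervals of $2^j$ points, the last one possibly shorter. This partitions $\{1,\dots,n\}^m$ into boxes $R$. Let $R^*$ consist of the points $b\in Z$ such that $b\le v$ and $|v-b|_\infty<2^{j+1}$ for some $v\in R$. It is a box with at most $3\cdot2^j$ points on each side.

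Fix $z$ and $\tau$. If $S(v,z,\tau)\ne0$, then by (6) we can choose $y\in E$ and $y'\notin E$ with $c_y(v)\ne0$ and $c_{y'}(v)\neq0$. Both points are $\le v$. Give $v$ the *rank* $j$ determined by

$$2^j\le\max(|v-y|_\infty,|v-y'|_\infty)<2^{j+1}.$$

If a box $R$ of the $j$th partition contains a point of rank $j$, then $R^*$ contains the corresponding $y$ and $y'$. Hence

$$\min_{R^*}\varphi_z\le\tau<\max_{R^*}\varphi_z.\tag{7}$$

We claim that $R$ contains at most $C_d2^{j(m-1)}$ points of rank $j$. Let $v$ be one of them. Suppose that $v_i-y_i\ge2^j$; the argument is the same if this holds for $y'$. Since $c_y(v)\ne0$, some edge $\{b,b+e_i\}$ of the cell of $v$ has exactly one end in $\pi^{-1}(y)$. By (5), this end is $b$, and $\pi=y$ on the segment

$$b,\ b-e_i,\ \dots,\ b-(2^j-1)e_i.$$

This segment lies in $R^*$. The map $\pi$ is constant on it and changes at the next point $b+e_i$. Two such segments with the same direction and different ends $b$ are therefore disjoint. Their total number is at most $m|R^*|2^{-j}$, and each edge belongs to at most $2^{m-1}$ cells. The claim follows.

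Combining the claim with (6), (7) and Lemma 2(a), we get

$$\sum_{v,z}|Dl(v,z)|\le C_d\sum_j2^{j(m-1)}\sum_R\sum_z\operatorname{osc}_{R^*}\varphi_z\le C_d\sum_j2^{j(m-1)}\sum_R\sum_z\operatorname{osc}_{R^*}\delta_z.$$

The last oscillation is at most the sum of $a_i(t,z)$ over all $i$ and all $t\ge1$ in the $i$th side of $R^*$. For fixed $j$, a given pair $(i,t)$ occurs for at most $3(2n/2^j)^{m-1}$ boxes. By (4), each $j$ contributes at most $C_dn^{m-1}$. Together with (3), this proves the theorem. ∎

## 5. THE EXACT ORDER IN THREE VARIABLES

For $d=3$ the logarithm can be removed. It is enough to estimate the negative values of $Dl$, and at each point we may choose which coordinate plays the role of $z$.

**THEOREM 4.** *There are absolute constants $c,C>0$ such that $cn\le K_3(n)\le Cn$ for all $n\ge1$. The upper bound holds for $Mf-\theta_f$.*

*Proof.* Only the upper bound needs proof. The sum of $Dl$ over $\{1,\dots,n\}^3$ telescopes to an alternating sum of eight values of $l$, so its modulus is at most 4. By (3), it suffices to bound the sum of $(-Dl)_+$ by a multiple of $n$.

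Call $x\in\{1,\dots,n\}^3$ *exceptional* if

$$l(x-e_1)=l(x-e_1-e_2)\quad\text{and}\quad l(x-e_3)>l(x-e_3-e_2).$$

An exceptional point ceases to be exceptional when the first and third coordinates are interchanged. It is therefore enough to prove that

$$\sum_{x\text{ not exceptional}}(-Dl(x))_+\le12n+4.\tag{8}$$

Let $x=(v,z)$ be nonexceptional, and suppose that $S(v,z,\tau)<0$. By (6), there are $y\in E$ with $c_y(v)<0$ and $y'\notin E$ with $c_{y'}(v)>0$. By (5), the fibre $\pi^{-1}(b)$ of a point $b\le v$ can meet the cell of $v$ only in the following ways.

- If $b=v$, a nonempty intersection is $\{v\}$, and $c_b(v)=1$.
- If $b$ differs from $v$ only in the $i$th coordinate, then $c_b(v)=-1$ when the intersection is $\{v-e_i\}$. Otherwise $c_b(v)=0$.
- If $b\le v-e_1-e_2$, the intersection is a lower subset of the cell. We have $c_b(v)=1$ when it is $\{v-e_1-e_2\}$, and $c_b(v)=-1$ when it is the cell without $v$. Otherwise $c_b(v)=0$.

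Suppose that the fibre of $y$ meets the cell in all its points except $v$. Then (5) forces $\pi(v)=v$, so $y'=v\notin E$. By (A), $l(x-e_1)=l(x-e_1-e_2)$. By (B), $v$ is the only maximizer of $F_{z-1}$ on $\{b:b\le v\}$, so $l(x-e_3)>l(x-e_3-e_2)$. Thus $x$ would be exceptional.

It follows that $y$ differs from $v$ in just one coordinate $i$. Moreover, $\pi=y$ on the segment from $y$ to $v-e_i$, and $\pi(v)\ne y$. We count the points $v$ in two cases, integrate over $\tau$, and sum over $z$.

*Case 1: $v\notin E$.* The segment contains a point $b\in E$ with $b+e_i\notin E$. This edge determines $v$, because $v$ is the first point after $b$ in direction $i$ at which $\pi$ changes. The values of $\tau$ for which a given edge leaves $E$ form a set of length at most $|\varphi_z(b)-\varphi_z(b+e_i)|$. By Lemma 2(a) and (4), the integrated count is at most

$$\sum_{\{b,b+e_i\}\subset Z}\ \sum_z|\delta_z(b)-\delta_z(b+e_i)|\le2(n+1).\tag{9}$$

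*Case 2: $v\in E$.* Now $y'\ne v$, so the fibre of $y'$ meets the cell only at $v-e_1-e_2$. By (5), this is a maximal point of the fibre. Thus, for fixed $z$, $\tau$ and $y'$, the points $v$ under consideration form an antichain. Each of them satisfies

$$\varphi_z(y')\le\tau<\varphi_z(v).\tag{10}$$

For $x$ in the three-dimensional grid, let $\Pi(x)$ be the lexicographically first maximizer of $f$ among the points $\le x$. This map also has property (5). By (B), $\Pi((v,z)-(1,1,1))=(y',t)$ for some $t<z$, and necessarily $F_t(y')=r_t(y')$.

Fix a value $(y',t)$ of $\Pi$. For $t<z\le n$ define

$$\Gamma_z=\{v\in\{1,\dots,n\}^2:\Pi((v,z)-(1,1,1))=(y',t)\}.$$

By (5), these sets decrease as $z$ increases. In the coordinates $(i,j)=v-y'$, each is a lower subset of the set of pairs of positive integers. For $k\ge1$ put

$$Q_z^k=\{y'\}\cup\{v\in\Gamma_z:\min(i,j)=k\}.$$

The set $Q_z^k\setminus\{y'\}$ is a union of two chains, so it contains at most two points of an antichain. By (10) and Lemma 2(b), the integrated count belonging to $(y',t)$ is at most

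$$2\sum_k\sum_{z>t}\Big[\max_{Q_z^k}\varphi_z-\varphi_z(y')\Big]\le2\sum_k\sum_{z>t}\Big[\max_{Q_z^k}\delta_z-\delta_z(y')\Big].$$

Let $y'+(i,j)\in\Gamma_z$ with $\min(i,j)=k$. Then $\Gamma_z$ contains $y'+(i',k)$ for $1\le i'\le i$, and $y'+(k,j')$ for $1\le j'\le j$. Summing the increments of $\delta_z$ from $y'$ to $y'+(i,j)$, we obtain

$$\max_{Q_z^k}\delta_z-\delta_z(y')\le\sum_{\substack{b\in\Gamma_z\\ b_2=y'_2+k}}a_1(b_1,z)+\sum_{\substack{b\in\Gamma_z\\ b_1=y'_1+k}}a_2(b_2,z).$$

Now sum over $k$, over $z$, and over the values of $\Pi$. Every point $(b,z)\in\{1,\dots,n\}^3$ belongs to exactly one value of $\Pi$. By (4), the integrated count in Case 2 is at most

$$2\sum_{(b,z)\in\{1,\dots,n\}^3}\big[a_1(b_1,z)+a_2(b_2,z)\big]\le4n.\tag{11}$$

Since $|S|\le2$, estimates (9) and (11) give (8). ∎

Finally, we estimate how much variation is needed on a cube when the optimal error may be slightly exceeded. For $X=[0,1]^d$ define

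$$\Lambda_d(\eta)=\sup_{V(f)\le1}\ \inf\{V(g):g\in P_0,\ \|f-g\|\le\theta_f+\eta\}.$$

**COROLLARY 2.** *For $d\ge3$ and all sufficiently small $\eta>0$,*

$$c_d\,\eta^{2-d}\le\Lambda_d(\eta)\le C_d\,\eta^{2-d}\log(1/\eta).$$

*For $d=3$ the logarithm may be omitted.*

*Proof.* Let $C$ be the constant in Lemma 6, and take $n=\lfloor1/(4C\eta)\rfloor$. Transfer the function of that lemma to the cube by the substitutions $x_i\mapsto\lfloor nx_i\rfloor$, and divide it by $Cn$. The resulting $f$ has $V(f)\le1$ and $\theta_f+\eta\le(m+\frac14)/(Cn)$. Restricting to the grid $\{0,1/n,\dots,1\}^d$, we see that every competing $g$ has $V(g)\ge n^{d-2}/C$.

Conversely, let $V(f)\le1$. Take the partition given by Lemma 1(ii), and choose a point in each of its intervals. Let $\rho$ replace each coordinate by the chosen point of its interval. Then $\|f-f\circ\rho\|\le\eta$. The chosen points lie in a grid $Y$ with $n+1$ points on each side, where $n=\lceil d/\eta\rceil$.

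The restriction $f|_Y$ has a best isotone approximation $h$ with $V(h)\le K_d(n)$, and its error is at most $\theta_f$. The isotone function $g=h\circ\rho$ therefore satisfies $V(g)\le K_d(n)$ and $\|f-g\|\le\theta_f+\eta$. It remains to apply Theorems 3 and 4. ∎

*Remark.* For $d\ge4$ we do not know whether the logarithm in Theorem 3 and Corollary 2 is necessary.
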